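# The Price of Finite Memory in Fluid Approximations for Revenue Management with Markov-Modulated Demands

Claude

*Autonomous unpublished manuscript*

When a Markov chain modulates the demand in a revenue management system, one can bound the optimal total expected revenue by a fluid approximation that remembers the chain over the last $\theta$ of the $K$ stages. Li, Rusmevichientong, Topaloglu and Zhang (2025) introduced these approximations and showed that they get tighter with $\theta$. We ask how much the memory is worth in the worst case. We study the smallest ratio between the optimal total expected revenue and the fluid bound, over all finite, exogenous and observable Markov chains and all numbers of time periods per stage. Let $n=\lceil K/\theta\rceil$. For a single resource, as the capacity gets large, the worst-case ratio converges to exactly $1-(1-1/n)^n$. Thus, remembering all but one stage gives $3/4$, the same as remembering half of the stages. For a single resource with a fixed capacity $c$, the ratio converges to $1-(1+1/c)^{-c}$ as $n$ gets large. For networks in which each product uses at most $L$ resources and each capacity is at least $c$, the ratio is within absolute constant factors of $1/(L^{1/c}\min\{n,\,c,\,1+\ln L\})$. If the capacities and then $L$ get large, it is asymptotic to $1/(n(1-L^{-1/n}))$. The results extend to histories of varying lengths. All of our lower bounds are attained by a deterministic bid price policy. With $\theta=1$, this policy takes polynomial time to compute and improves on the $1/(1+L)$ guarantee of Jiang (2023) for every $c\ge2$. Its guarantee is of order $1/(1+\ln L)$ once $c\ge\ln L$.

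## 1. Introduction

A fluid approximation enforces the capacity constraints of a revenue management problem only in expectation. When the demands of different customers are dependent, one has to decide what this expectation is conditioned on. Li et al. (2025) give an answer for demands that are modulated by a Markov chain. Their selling horizon has $K$ stages, each with $T$ time periods. In every stage, their linear program bounds the expected capacity consumption to date, conditional on the last $\theta$ states of the chain. The result is a hierarchy of upper bounds that tighten with $\theta$, at a computational cost that is exponential in $\theta$.

In this paper, we study what this cost buys. Li et al. (2025) show that their bounds are asymptotically tight when the chain mixes and the capacities are large relative to $T$. For $\theta<K$, their guarantee is vacuous unless the capacities exceed $T$ by a factor that depends on the chain. However, a main reason to modulate the demand is to capture fluctuations that are as large as the capacities themselves, as happens when there are a few stages with many customers in each. For that regime, they give a guarantee of $1/(4L)$, where $L$ is the largest number of resources used by a product. This guarantee does not depend on $\theta$. Our question is how far the fluid bound can be from the optimal total expected revenue, as a function of the history that it keeps, when the Markov chain and the stage length are unrestricted.

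**Main Contributions:** We answer this question exactly for a single resource in two limiting regimes, and up to absolute constants for all networks.

*Exact Value of Memory for a Single Resource:* Our bounds depend on the histories only through the number $n$ of history windows needed to cover the selling horizon. If every stage remembers $\theta$ stages, then $n=\lceil K/\theta\rceil$. For a single resource, the worst-case ratio between the optimal total expected revenue and the fluid bound converges to $1-(1-1/n)^n$ as the capacity gets large. This limit is one under full memory, drops to $3/4$ as soon as one stage is forgotten, and never falls below $1-1/e$. For a fixed capacity $c$, the ratio converges to $1-(1+1/c)^{-c}$ as $n$ gets large. A chain with two states gives the worst case in both regimes.

*Tight Characterization for Networks:* If all capacities are at least $c$, then the worst-case ratio is within absolute constant factors of $1/(L^{1/c}\min\{n,c,1+\ln L\})$, for all $L$, $c$ and $n$. The factor $L^{1/c}$ is familiar from deterministic packing problems. The minimum is the additional price of forgetting. In particular, even the approximation that remembers only the current state loses a factor that is logarithmic in $L$, rather than linear, once $c\ge\ln L$. When the capacities and then $L$ get large, we also identify the leading constant.

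*Approximate Policy without Mixing Assumptions:* We obtain our lower bounds from a deterministic bid price policy that solves one dynamic program for each resource. For $\theta=1$, it takes polynomial time to compute. One choice of its tuning parameter gives the guarantee $1/(1+L/((1+1/c)^c-1))$, which equals $1/(1+L)$ for $c=1$ and is strictly larger for $c\ge2$. Another choice gives a guarantee of order $1/(1+\ln L)$ for $c\ge\ln L$.

**Related Literature:** The model and the fluid approximations are due to Li et al. (2025). Brown and Zhang (2022) use relaxations that depend on the full history of an exogenous signal. Aouad and Ma (2022) and Bai et al. (2023) build fluid approximations for random numbers of customer arrivals. Jiang (2023) gives a $1/(1+L)$ guarantee under arbitrary Markovian arrivals, building on Ma et al. (2020). We follow these last two papers in splitting the revenue of a product into bid prices and a remainder. Decomposing a network into single-resource dynamic programs with adjusted revenues is a standard technique; see Liu and van Ryzin (2008) and Zhang (2011). Cetin et al. (2025) use stochastic gradients to get policies with additive optimality gaps under general correlations, at a running time that is exponential in the inverse accuracy. Their work does not address the quality of finite-memory relaxations.

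Closest to our single-resource result, Oliveira et al. (2026) allocate divisible items to agents with independent types. For a single item, their relaxation has the same capacity constraints as the one here with $\theta=1$ and independent stages. They show that its worst-case ratio lies between $2/3$ and $3/4$, by using a capped online contention resolution scheme. Our Lemma 5.5 gives such a scheme under Markovian dependence and arbitrary blocks of memory, where we can find the exact constant. Its threshold rule follows the idea of the magician in Alaei (2014) and Alaei et al. (2013). The invariant that carries the rule from one block to the next is, to our knowledge, new.

Three other ideas influenced us. Read backward in time, the capacity constraints resemble the hypothesis of the lemma of Khas'minskii (1959), which turns bounded conditional expectations into exponential tails. The constant $(1-1/n)^n$ appears in the prophet inequality of Hill and Kertz (1983) for bounded dependent variables, and our first two families of instances have the geometric structure of their extremal sequences. Our third family uses the subset construction behind the integrality gap of column-sparse packing programs; see Bansal et al. (2012).

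**Outline:** Section 2 gives the model and defines the worst-case ratio. Section 3 states the main results. Section 4 describes the approximate policy and Section 5 proves its guarantee. Section 6 constructs the matching instances. Section 7 combines the bounds and Section 8 concludes.

## 2. Problem Formulation

We work with the model of Li et al. (2025), without their mixing assumptions. Each resource $i\in\mathcal L$ has a positive integer capacity $c_i$. A sale of product $j\in\mathcal J$ earns $f_j\ge0$ and uses one unit of each resource in the set $\mathcal L_j$. We write $a_{ij}=\mathbf 1(i\in\mathcal L_j)$. There are $K$ stages with $T$ time periods each. An exogenous Markov chain $X_1,\ldots,X_K$ on a finite state space, with arbitrary and possibly non-stationary transitions, modulates the demand.

Given the trajectory of the chain, the requests at different time periods are independent. At most one request arrives at time period $t$ of stage $k$, and it is for product $j$ with probability $\lambda^t_{jk}(X_k)$. A policy observes $X_k$ when stage $k$ begins and accepts or rejects each request on arrival, subject to the capacities. We use $\mathsf{opt}$ to denote the optimal total expected revenue.

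A vector of *histories* $\boldsymbol\eta=(\eta_1,\ldots,\eta_K)$ consists of integers $1\le\eta_k\le k$ such that $k-\eta_k$ is nondecreasing in $k$. Stage $k$ remembers $H_k=(X_{k-\eta_k+1},\ldots,X_k)$. Remembering $\theta$ stages corresponds to $\eta_k=\min\{k,\theta\}$. The fluid approximation is

$$
\begin{aligned}
Z^{\boldsymbol\eta}=\max\quad&\sum_{k=1}^K\sum_{t=1}^T\sum_{j\in\mathcal J}f_j\,\mathbb E\{y^t_{jk}(H_k)\}\\
\text{st}\quad&\sum_{\ell=1}^k\sum_{t=1}^T\sum_{j\in\mathcal J}a_{ij}\,\mathbb E\{y^t_{j\ell}(H_\ell)\mid H_k\}\le c_i\quad\forall\,i,k,\\
&0\le y^t_{jk}(H_k)\le\lambda^t_{jk}(X_k)\quad\forall\,j,t,k,
\end{aligned}\tag{1}
$$

where the constraints hold for each realization of $H_k$ that has positive probability.

For $\ell\le k$, the history $H_k$ is a function of $H_\ell$ and $X_{\ell+1},\ldots,X_k$. By the Markov property, every random variable $Y$ that is determined by the end of stage $\ell$ therefore satisfies

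$$\mathbb E\{Y\mid H_k\}=\mathbb E\{\mathbb E\{Y\mid H_\ell\}\mid H_k\}.\tag{2}$$

Theorem 6.1 in Li et al. (2025) states that $Z^{\boldsymbol\nu}\ge Z^{\boldsymbol\eta}\ge\mathsf{opt}$ whenever $\boldsymbol\nu$ and $\boldsymbol\eta$ are vectors of histories with $\boldsymbol\nu\le\boldsymbol\eta$. Its proof takes conditional expectations and applies (2), so it needs no mixing assumption.

We partition the horizon by starting from stage $K$ and repeatedly jumping to the latest stage that has been forgotten. This produces stages $0=k_0<k_1<\cdots<k_n=K$ with $k_{b-1}=k_b-\eta_{k_b}$. We refer to $\{k_{b-1}+1,\ldots,k_b\}$ as *block* $b$ and to $n$ as the *number of blocks* of $\boldsymbol\eta$. Remembering $\theta$ stages gives $n=\lceil K/\theta\rceil$.

The *block histories* $\overline{\boldsymbol\eta}$ set $\overline\eta_k=k-k_{b-1}$ for each stage $k$ in block $b$, so they erase the memory whenever a block begins. Because $k-\eta_k\le k_b-\eta_{k_b}=k_{b-1}$, we have $\overline{\boldsymbol\eta}\le\boldsymbol\eta$. It follows that $Z^{\overline{\boldsymbol\eta}}\ge Z^{\boldsymbol\eta}$.

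Our object of study is the worst-case ratio

$$\Gamma_{\boldsymbol\eta}(L,c)=\inf\ \frac{\mathsf{opt}}{Z^{\boldsymbol\eta}}.$$

The infimum is over all instances with $K$ stages and $Z^{\boldsymbol\eta}>0$, in which each product uses at most $L$ resources and each capacity is at least $c$. The Markov chain and the stage length $T$ are unrestricted. The ratio is nondecreasing in $c$, and we write $\Gamma_{\boldsymbol\eta}(L,\infty)$ for its limit.

## 3. Worst-Case Quality of the Fluid Approximations

Throughout this section, $n$ is the number of blocks of $\boldsymbol\eta$. We prove the three theorems below in Section 7. If $L=1$, then the problem separates by resources, so the first theorem is about a single resource.

**Theorem 3.1 (Single Resource)** *Letting $\gamma_n=1-(1-1/n)^n$, for all $\boldsymbol\eta$ and $c\ge1$, we have*

$$\max\left\{\Big(1-\frac1{\sqrt{c+3}}\Big)\gamma_n,\ \ 1-\Big(1+\frac1c\Big)^{-c}\right\}\ \le\ \Gamma_{\boldsymbol\eta}(1,c)\ \le\ \gamma_n.$$

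*In particular, $\Gamma_{\boldsymbol\eta}(1,\infty)=\gamma_n$. Furthermore, for fixed $c$, we have $\Gamma_{\boldsymbol\eta}(1,c)\to1-(1+1/c)^{-c}$ along any sequence of histories with $n\to\infty$.*

For a horizon of twelve stages, the theorem gives the following values.

| Stages remembered, $\theta$ | 1 | 2 | 3 | 4–5 | 6–11 | 12 |
|---|---|---|---|---|---|---|
| Number of blocks, $n$ | 12 | 6 | 4 | 3 | 2 | 1 |
| $\Gamma_{\boldsymbol\eta}(1,\infty)$ | 0.648 | 0.665 | 0.684 | 0.704 | 0.750 | 1 |

In the next theorem, we turn to networks with large capacities.

**Theorem 3.2 (Networks with Large Capacities)** *Letting $\Lambda=n(1-L^{-1/n})$, for all $L\ge4$ and all $\boldsymbol\eta$ with $n\ge2$, we have*

$$\max\left\{\frac1n,\ \ \frac{\ln L-1}{\ln L+\ln\ln L}\cdot\frac1\Lambda\right\}\ \le\ \Gamma_{\boldsymbol\eta}(L,\infty)\ \le\ \frac1\Lambda.$$

Thus, $\Lambda\,\Gamma_{\boldsymbol\eta}(L,\infty)\to1$ as $L\to\infty$, uniformly in $n\ge2$. The quantity $\Lambda$ is close to $n$ when $n$ is much smaller than $\ln L$, and close to $\ln L$ when $n$ is much larger. The last theorem covers all values of the parameters.

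**Theorem 3.3 (General Networks)** *For all $\boldsymbol\eta$, $L\ge1$ and $c\ge1$, we have*

$$\frac1{11}\ \le\ \Gamma_{\boldsymbol\eta}(L,c)\times L^{1/c}\min\{n,\,c,\,1+\ln L\}\ \le\ 22.$$

These results tell us how to choose the histories when the worst case matters. Any histories of length at most $\theta$ have $n\ge\lceil K/\theta\rceil$, and block histories attain this value. Block histories do so with roughly one stage out of every $\theta$ carrying a history of full length, whereas sliding windows carry one in every stage from $\theta$ onward.

The results also separate two approximations for which Li et al. (2025) prove the same guarantee. The first remembers $\theta$ stages throughout. The second remembers only the current state during the first $K-\theta$ stages and accumulates memory afterward, so it has $n=K-\theta+1$. Take $\theta=K/2$, large capacities and $K\to\infty$. For a single resource, the worst-case ratio is $3/4$ for the first and tends to $1-1/e$ for the second. For large $L$, it is at least $1/2$ for the first and about $1/\ln L$ for the second.

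Our upper bounds limit every performance guarantee that is proved by comparison with (1). They are not statements about computational hardness.

## 4. Approximate Policy from the Fluid Approximation

We solve (1) once, using the block histories $\overline{\boldsymbol\eta}$. In this section and the next, we number the time periods consecutively as $t=1,\ldots,N$, where $N=KT$. We let $S_t$ be the block history in the stage that contains period $t$. The process $S_1,\ldots,S_N$ is a Markov chain.

We write $\lambda_{jt}$ for the request probability and $y_{jt}$ for the optimal fluid solution at period $t$. Both are functions of $S_t$, and we suppress this argument. Setting $q_{it}=\sum_ja_{ij}y_{jt}$, the capacity constraints imply

$$\mathbb E\Big\{\sum_{v\le t}q_{iv}\,\Big|\,S_t\Big\}\le c_i\qquad\forall\,i,t.\tag{3}$$

Fix a tuning parameter $\rho\in(0,1]$. For each resource $i$ and each $w=0,\ldots,c_i$, we compute a function $\Phi_{it}(w)$ of $S_t$, which estimates the future revenue lost by having sold $w$ units. Starting from $\Phi_{i,N+1}=0$ and writing $\overline\Phi_{it}(w)=\mathbb E\{\Phi_{i,t+1}(w)\mid S_t\}$, we move backward in time by

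$$
\begin{aligned}
p_{it}(w)&=\overline\Phi_{it}(w+1)-\overline\Phi_{it}(w)\ \ \text{for }w<c_i,\qquad p_{it}(c_i)=\infty,\\
r_{jt}&=\Big[f_j-\sum_{i\in\mathcal L_j}p_{it}(0)\Big]^+,\\
\Phi_{it}(w)&=\overline\Phi_{it}(w)+\rho\sum_{j\in\mathcal J}a_{ij}\,y_{jt}\min\{r_{jt},\,p_{it}(w)-p_{it}(0)\}.
\end{aligned}\tag{4}
$$

Here, $p_{it}(w)$ is a bid price, and $r_{jt}$ is the revenue of product $j$ net of the bid prices at full capacity. Note that $\Phi_{it}(0)=0$.

**Approximate Policy:**

- Suppose that a request for product $j$ arrives at period $t$, when $w_i$ units of each resource $i$ have been sold.
- Accept the request if and only if $f_j\ge\sum_{i\in\mathcal L_j}p_{it}(w_i)$.

An exhausted resource has an infinite bid price, so the policy is feasible. Computing it takes time polynomial in $N$ and the size of the linear program, because a resource with $c_i>N$ can be ignored. For $\theta=1$, the linear program itself has polynomial size.

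**Theorem 4.1 (Performance of Approximate Policy)** *Assume that each product uses at most $L$ resources and each capacity is at least $c$. Let $\mathsf{APX}$ be the total expected revenue of the approximate policy with $\rho\in(0,1]$. If $\delta$ is any one of*

$$\delta_1=\Big(1+\frac1{\rho c}\Big)^{-c},\qquad\delta_2=1-\Big(1-\frac1{\sqrt{c+3}}\Big)\bigg(1-\Big(\Big[1-\frac1{\rho n}\Big]^+\Big)^n\bigg),\qquad\delta_3=(\min\{1,e\rho n\})^c,$$

*then we have*

$$\frac{\mathsf{APX}}{\mathsf{opt}}\ \ge\ \frac{\mathsf{APX}}{Z^{\boldsymbol\eta}}\ \ge\ \frac{\rho\,(1-\delta)}{1+(L-1)\,\delta}\ \ge\ \rho\,(1-L\delta).$$

Choosing $\rho=1$ and $\delta=\delta_1$ gives the guarantee $1/(1+L/((1+1/c)^c-1))$. For $L=2$, which is typical of airline networks, this guarantee rises from $1/3$ at $c=1$ toward $(e-1)/(e+1)\approx0.462$. It holds for every Markov chain, even with $\theta=1$.

## 5. Performance Guarantee

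We prove Theorem 4.1 in three steps. First, we reduce it to one inequality for each resource. Second, we establish this inequality with $\delta_1$ by showing that the bid prices grow exponentially with the sales, on average. Third, we establish it with $\delta_2$ and $\delta_3$ by rationing a single resource over $n$ blocks.

**Reduction to Individual Resources:**

We begin with the usual monotonicity of the bid prices.

**Lemma 5.1 (Monotone Bid Prices)** *For all $i$ and $t$, we have $0\le p_{it}(0)\le p_{it}(1)\le\cdots\le p_{it}(c_i)$.*

*Proof:* The claim holds for $t=N$. Assume that it holds at period $t$ and define $\phi(x)=\rho\sum_ja_{ij}y_{jt}\min\{r_{jt},x-p_{it}(0)\}$. Because $\rho\sum_jy_{jt}\le1$, both $\phi(x)$ and $x-\phi(x)$ are nondecreasing. By (4), for $w<c_i$,

$$\Phi_{it}(w+1)-\Phi_{it}(w)=p_{it}(w)-\phi(p_{it}(w))+\phi(p_{it}(w+1)).$$

The right side is nonnegative and nondecreasing in $w$. Taking expectations conditional on $S_{t-1}$ gives the claim at period $t-1$. ■

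We define

$$R=\mathbb E\Big\{\sum_{t,j}y_{jt}r_{jt}\Big\},\qquad R_i=\mathbb E\Big\{\sum_{t,j}a_{ij}y_{jt}r_{jt}\Big\},\qquad D_i=\mathbb E\Big\{\sum_tq_{it}\,p_{it}(0)\Big\}.$$

**Lemma 5.2 (Reduction)** *If $\delta\in[0,1)$ and*

$$D_i\le\delta\,(R_i+D_i)\qquad\forall\,i\in\mathcal L,\tag{5}$$

*then $\mathsf{APX}\ge\dfrac{\rho\,(1-\delta)}{1+(L-1)\delta}\,Z^{\overline{\boldsymbol\eta}}$.*

*Proof:* Let $w_{it}$ be the number of units of resource $i$ that the policy sells before period $t$, and let $\Pi_t$ be its revenue at period $t$. Set $\Psi_t=\sum_i\Phi_{it}(w_{it})$, so that $\Psi_1=\Psi_{N+1}=0$. Condition on $S_1,\ldots,S_t$ and the requests before period $t$. Because the chain is exogenous, the conditional expectation of $\Pi_t-\Psi_{t+1}$ is

$$\sum_j\lambda_{jt}\Big[f_j-\sum_{i\in\mathcal L_j}p_{it}(w_{it})\Big]^+-\sum_i\overline\Phi_{it}(w_{it}).$$

By Lemma 5.1, we have $x_i=p_{it}(w_{it})-p_{it}(0)\ge0$. Therefore, the positive part above equals $[r_{jt}-\sum_{i\in\mathcal L_j}x_i]^+$, which is at least $r_{jt}-\sum_{i\in\mathcal L_j}\min\{r_{jt},x_i\}$. We first replace $\lambda_{jt}$ by the smaller quantity $\rho y_{jt}$ and then apply this bound. By (4), the conditional expectation is at least $\rho\sum_jy_{jt}r_{jt}-\Psi_t$. Taking expectations and adding over $t$ gives $\mathsf{APX}\ge\rho R$.

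On the other hand, $f_j\le r_{jt}+\sum_ia_{ij}p_{it}(0)$ implies $Z^{\overline{\boldsymbol\eta}}\le R+\sum_iD_i$. By (5), we have $D_i\le\frac\delta{1-\delta}R_i$. Because $\sum_iR_i\le LR$, we get $Z^{\overline{\boldsymbol\eta}}\le(1+\frac{L\delta}{1-\delta})R$, and the result follows. ■

**Exponential Growth of the Bid Prices:**

The next lemma is where the conditional form of the capacity constraints enters. It uses only (3), so it does not depend on the length of the histories.

**Lemma 5.3 (Bound from the Capacity)** *Inequality (5) holds with $\delta=\delta_1$.*

*Proof:* Fix a resource $i$ and set

$$\psi_v(w)=\sum_ja_{ij}y_{jv}\min\{r_{jv},\,p_{iv}(w)-p_{iv}(0)\}.$$

This is a nonnegative function of $S_v$. For $w<c_i$, set $D(w)=\mathbb E\{\sum_tq_{it}\,p_{it}(w)\}$, so that $D(0)=D_i$.

Unrolling (4) and using the Markov property gives $\overline\Phi_{it}(w)=\rho\,\mathbb E\{\sum_{v>t}\psi_v(w)\mid S_1,\ldots,S_t\}$. Because $\sum_{x<w}p_{it}(x)=\overline\Phi_{it}(w)$, for all $w\le c_i$, we obtain

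$$\sum_{x<w}D(x)=\mathbb E\Big\{\sum_tq_{it}\overline\Phi_{it}(w)\Big\}\overset{(a)}=\rho\sum_v\mathbb E\Big\{\psi_v(w)\,\mathbb E\Big\{\sum_{t<v}q_{it}\,\Big|\,S_v\Big\}\Big\}\overset{(b)}\le\rho c_i\sum_v\mathbb E\{\psi_v(w)\},$$

where $(a)$ interchanges the order of the sums and $(b)$ uses (3). The last sum is at most $D(w)-D(0)$ for $w<c_i$, and it equals $R_i$ for $w=c_i$.

Setting $\sigma_w=\rho c_iD(0)+\sum_{x<w}D(x)$, we have shown that $\sigma_w\le\rho c_iD(w)$ for $w<c_i$ and $\sigma_{c_i}\le\rho c_i(R_i+D_i)$. The first inequality gives $\sigma_{w+1}=\sigma_w+D(w)\ge(1+\frac1{\rho c_i})\sigma_w$. Therefore,

$$\Big(1+\frac1{\rho c_i}\Big)^{c_i}\rho c_iD_i\ \le\ \sigma_{c_i}\ \le\ \rho c_i\,(R_i+D_i).$$

The result follows because $(1+\frac1{\rho c})^c$ is increasing in $c$. ■

**Rationing a Resource over Blocks:**

To exploit the memory, we consider an *auxiliary problem* in which resource $i$ is the only resource. Given the trajectory of the chain, requests arrive independently across periods. At period $t$, a request for a product $j$ with $a_{ij}=1$ arrives with probability $\rho y_{jt}$ and pays $r_{jt}+p_{it}(0)$.

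**Lemma 5.4 (Auxiliary Problem)** *Suppose that some feasible, possibly randomized, policy for the auxiliary problem accepts each request with probability at least $1-\delta$, conditional on its period $t$, its product and $S_t$. Then $D_i\le\delta(R_i+D_i)$.*

*Proof:* The total expected payment of all requests is $\rho(R_i+D_i)$, and the policy collects at least a fraction $1-\delta$ of it. It is enough to show that the optimal total expected revenue in the auxiliary problem is $\rho R_i$. Define

$$V_t(w)=\rho\,\mathbb E\Big\{\sum_{v\ge t}\sum_ja_{ij}y_{jv}r_{jv}\,\Big|\,S_t\Big\}-\Phi_{it}(w).$$

Using (4) and the identity $r-\min\{r,x\}=[r-x]^+$, we get

$$V_t(w)=\mathbb E\{V_{t+1}(w)\mid S_t\}+\rho\sum_ja_{ij}y_{jt}\big[r_{jt}+p_{it}(0)-p_{it}(w)\big]^+.$$

Also, $p_{it}(w)=\mathbb E\{V_{t+1}(w)-V_{t+1}(w+1)\mid S_t\}$ for $w<c_i$, and $p_{it}(c_i)=\infty$. These are the optimality equations of the auxiliary problem, so its optimal total expected revenue is $\mathbb E\{V_1(0)\}=\rho R_i$. ■

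The next lemma is the source of the constant $1-(1-1/n)^n$. It rations a divisible resource of size $\kappa$ among demands that are known to add up to at most one only in conditional expectation. We set $h_b(x)=([1-x/b]^+)^b$.

**Lemma 5.5 (Rationing with $n$ Blocks)** *Let $d_t\ge0$ be functions of $S_t$ such that $m_t=\mathbb E\{\sum_{v\le t}d_v\mid S_t\}\le1$ for all $t$. Let $\kappa\ge1$ and $\beta=h_n(\kappa)$. There exist $z_t\in[0,d_t]$, each a function of $S_1,\ldots,S_t$, such that $\mathbb E\{z_t\mid S_t\}=(1-\beta)\,d_t$ for all $t$ and $\sum_tz_t\le\kappa$ with probability one.*

*Proof:* Write $W_t=z_1+\cdots+z_t$ and $W_0=0$. We set

$$z_t=\min\{d_t,\,[\tau_t-W_{t-1}]^+\},$$

where the threshold $\tau_t\ge0$ is a function of $S_t$, chosen so that $\mathbb E\{z_t\mid S_t\}=(1-\beta)d_t$. Such a threshold exists, because this expectation moves continuously from $0$ to $d_t$ as $\tau_t$ increases. It remains to show that $W_N\le\kappa$.

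For real $x$, let $g_t(x)=\mathbb E\{[W_t-x]^+\mid S_t\}$. We show by induction on $b$ that, at the last period $t$ of block $b$,

$$g_t(x)\le m_t\,[h_b(x)-\beta]^+\qquad\forall\,x\ge0.\tag{6}$$

Taking $b=n$ and $x=\kappa$ then gives $g_N(\kappa)=0$, which completes the proof.

First, consider a single period. If $x\ge\tau_t$, then $[W_t-x]^+=[W_{t-1}-x]^+$, because the rule never raises the consumption beyond the threshold. If $x<\tau_t$, then $[x-W_t]^+=[x-W_{t-1}-d_t]^+$. Indeed, either $z_t=d_t$, or $W_t\ge\tau_t$ and both sides vanish. Adding $W_t-x$ to both sides gives

$$[W_t-x]^+=[W_{t-1}-(x-d_t)]^++z_t-d_t.$$

Thus, writing $g_t^-(x)=\mathbb E\{[W_{t-1}-x]^+\mid S_t\}$, for all real $x$, we have

$$g_t(x)\le\max\{g_t^-(x),\ g_t^-(x-d_t)-\beta d_t\}.\tag{7}$$

Second, consider block $b$, with first period $t_0$ and last period $t_1$. Let $G=g^-_{t_0}$, $m=\mathbb E\{\sum_{v<t_0}d_v\mid S_{t_0}\}$ and $\Delta=d_{t_0}+\cdots+d_{t_1}$. For $t_0<t\le t_1$, the history $S_t$ determines $S_{t-1}$, so (2) gives $g_t^-=g_{t-1}$ and $m_t=m_{t-1}+d_t$. Therefore, $m_{t_1}=m+\Delta\le1$, and iterating (7) yields

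$$g_{t_1}(x)\le\max_{0\le u\le\Delta}\{G(x-u)-\beta u\}.\tag{8}$$

We have the following information about $G$. By (2), $\mathbb E\{W_{t_0-1}\mid S_{t_0}\}=(1-\beta)m$, so $G(x)=(1-\beta)m-x$ for $x<0$. For $x\ge0$, we have $G(x)=0$ if $b=1$. If $b\ge2$, then the induction hypothesis and (2) give $G(x)\le m[h_{b-1}(x)-\beta]^+$ for $x\ge0$.

Third, fix $x\ge0$ and $u\in[0,\Delta]$. Noting (8) and $m+u\le m_{t_1}$, inequality (6) follows if we show that

$$G(x-u)-\beta u\le(m+u)\,[h_b(x)-\beta]^+.\tag{9}$$

If $u>x$, then the left side of (9) equals $(1-\beta)(m+u)-x$. Because $m+u\le1$, this is at most $(m+u)(1-x-\beta)$. By Bernoulli's inequality, $1-x\le h_b(x)$, so (9) holds.

If $u\le x$ and $G(x-u)=0$, then (9) is immediate. In the remaining case, $u\le x$ and $G(x-u)>0$, which forces $b\ge2$ and $h_{b-1}(x-u)>\beta$. We then have

$$
\begin{aligned}
G(x-u)-\beta u&\le m\,h_{b-1}(x-u)-\beta(m+u)\\
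&\overset{(a)}\le(m+u)\big\{(1-u)\,h_{b-1}(x-u)-\beta\big\}\ \overset{(b)}\le\ (m+u)\{h_b(x)-\beta\}.
\end{aligned}
$$

Here, $(a)$ holds because $(m+u)(1-u)-m=u(1-m-u)\ge0$. Step $(b)$ is the arithmetic-geometric mean inequality, applied to $1-u$ and $b-1$ copies of $1-\frac{x-u}{b-1}$. These $b$ numbers are nonnegative and add up to $b-x$. ■

To pass from divisible allocations to whole requests, we use a result of Alaei (2014, Theorem 4 in the arXiv version). Let $A_1,A_2,\ldots$ be independent Bernoulli random variables whose means add up to at most a positive integer $c$. There is a randomized rule that decides whether to open step $t$, knowing only the first $t$ means and $A_1,\ldots,A_{t-1}$. The rule opens every step with probability at least $1-1/\sqrt{c+3}$, and it never opens more than $c$ steps with $A_t=1$.

**Proof of Theorem 4.1:**

The case $\delta=1$ is trivial. Recall that $Z^{\overline{\boldsymbol\eta}}\ge Z^{\boldsymbol\eta}\ge\mathsf{opt}$. By Lemma 5.2, it is enough to verify (5), which Lemma 5.3 does for $\delta_1$. For $\delta_2$ and $\delta_3$, we fix a resource $i$ and construct the policy required by Lemma 5.4.

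For $\delta_2$, apply Lemma 5.5 with $d_t=q_{it}/c_i$ and $\kappa=1/\rho$. Its hypothesis is (3). Mark a request at period $t$ of the auxiliary problem independently with probability $z_t/d_t$. Given the trajectory of the chain, marked requests arrive independently with probabilities $\rho c_iz_t$. These probabilities are revealed over time and add up to at most $c_i$. We accept a marked request if the rule of Alaei opens its period. Given the trajectory, a request at period $t$ is accepted with probability at least $(1-1/\sqrt{c_i+3})\,z_t/d_t$. Averaging conditional on $S_t$ gives at least $1-\delta_2$.

For $\delta_3$, assume that $e\rho n<1$ and accept every request while capacity remains. At the last period of a block, $S_t$ determines the sum of $q_{iv}$ over the block, so this sum is at most $c_i$ by (3). Hence, on every trajectory, the request probabilities add up to at most $\rho nc_i$. Given the trajectory, the probability that at least $c_i$ requests precede any given period is at most $(\rho nc_i)^{c_i}/c_i!\le(e\rho n)^{c_i}\le\delta_3$.

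Lastly, the final inequality in the theorem holds because $\frac{1-\delta}{1+(L-1)\delta}=1-\frac{L\delta}{1+(L-1)\delta}$. ■

## 6. Matching Problem Instances

We describe each instance through a Markov chain $\xi_1,\ldots,\xi_n$ and the expected number $d_{jb}(\xi_b)$ of requests for product $j$ in block $b$. All revenues are one and all capacities are $c$. To obtain an instance with $K$ stages, we set $X_k=\xi_b$ throughout block $b$. Requests arrive only in the stages $k_1,\ldots,k_n$, with $\lambda^t_{jk_b}=d_{jb}/T$, where $T$ is large enough for these to be valid probabilities.

**Lemma 6.1 (Embedding)** *If*

$$\mathbb E\Big\{\sum_{\ell\le b}\sum_ja_{ij}\,d_{j\ell}(\xi_\ell)\,\Big|\,\xi_b\Big\}\le c\qquad\forall\,i,b,\tag{10}$$

*then $Z^{\boldsymbol\eta}$ equals the total expected number of requests.*

*Proof:* It is enough to show that $y=\lambda$ is feasible to (1). The history in stage $k_b$ covers exactly block $b$, so it carries the same information as $\xi_b$. Thus, the capacity constraint in this stage is (10). Any other stage $k$ has no requests. By (2), the left side of its constraint is a conditional expectation of the left side for stage $k-1$, or zero if $k=1$. Feasibility follows by induction on $k$. ■

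**A Market That Opens at a Random Time:**

In our first family, a single market is dormant until a random block and active from then on. An active state does not reveal how long the market has been active.

**Lemma 6.2 (Single Resource Instances)** *We have $\Gamma_{\boldsymbol\eta}(1,c)\le\gamma_n$. Also, for fixed $c$, we have $\limsup\Gamma_{\boldsymbol\eta}(1,c)\le1-(1+1/c)^{-c}$ as $n\to\infty$.*

*Proof:* The first claim is trivial for $n=1$, so let $n\ge2$ and fix $\zeta\in(0,1)$. There is one resource and one product. The chain has the states $0$ and $1$, where state $1$ is absorbing and $\mathbb P\{\xi_b=1\}=(1-\zeta)^{n-b}$. There are no requests in state $0$. In state $1$, the expected number of requests is $c$ in the first block and $\zeta c$ in each later block.

If $\xi_b=0$, then the left side of (10) is zero. Because $\mathbb P\{\xi_{b-1}=1\mid\xi_b=1\}=1-\zeta$, induction shows that it equals $\zeta c+(1-\zeta)c=c$ if $\xi_b=1$. Since $\xi_n=1$ with probability one, Lemma 6.1 gives $Z^{\boldsymbol\eta}=c$. Let $A$ be the expected number of requests given the trajectory, so that $\mathbb E\{A\}=c$.

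Take $\zeta=1/n$. If $\xi_1=0$, then $A<c$. If $\xi_1=1$, which has probability $(1-1/n)^{n-1}$, then $A=c+(1-1/n)c$. By Jensen's inequality,

$$\mathsf{opt}\le\mathbb E\{\min\{A,c\}\}=c-\mathbb E\{[A-c]^+\}=c-c\,(1-1/n)^n=\gamma_n\,c.$$

For the second claim, take $\zeta=1/\sqrt n$ and $T\ge nc$. The number of active blocks is at least $\ell$ with probability $(1-\zeta)^{\ell-1}$ for $\ell\le n$, and $\mathbb P\{\xi_1=1\}\to0$. Thus, $A/c$ converges in distribution to an exponential random variable with mean one.

Each request probability is at most $1/n$. By Le Cam's inequality, given the trajectory, the number of requests is within total variation distance $A/n$ of a Poisson random variable with mean $A$. Therefore, the number of requests converges in distribution to a geometric random variable, which is at least $\ell$ with probability $(c/(c+1))^\ell$. The sales cannot exceed the smaller of $c$ and the number of requests, so

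$$\limsup\ \mathsf{opt}\le\sum_{\ell=1}^c\Big(\frac c{c+1}\Big)^\ell=c\,\Big(1-\Big(1+\frac1c\Big)^{-c}\Big).\qquad■$$

**A Bottleneck That Is Forgotten:**

In our second family, all requests on a trajectory share one resource. Later requests use more and more resources, so the current state gradually loses track of which resource is shared.

**Lemma 6.3 (Growing Bundles)** *For all $L$ and $c$, we have $\Gamma_{\boldsymbol\eta}(L,c)\le1/\max\{1,\Lambda\}$, where $\Lambda=n(1-L^{-1/n})$.*

*Proof:* We can assume that $n,L\ge2$, since otherwise $\Lambda<1$. Take integers $s_0=0$ and $1=s_1\le\cdots\le s_n$. There are $s_n$ resources and one product for each nonempty set of resources. Order the resources uniformly at random and let $\xi_b$ be the set of the first $s_b$ of them. These sets form a Markov chain. In block $b$, only the product $\xi_b$ is requested, and its expected number of requests is $d_b=c\,(s_b-s_{b-1})/s_b$.

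Given $\xi_b$, a resource outside $\xi_b$ has had no demand. A resource in $\xi_b$ belongs to $\xi_\ell$ with probability $s_\ell/s_b$ for $\ell\le b$. For such a resource, the left side of (10) is $\sum_{\ell\le b}d_\ell\,s_\ell/s_b=c$. Hence, $Z^{\boldsymbol\eta}=\sum_bd_b$. Every request uses the resource in $\xi_1$, so $\mathsf{opt}\le c$.

Now let $x=L^{1/(n-1)}$ and $s_b=\lfloor x^{b-1}\rfloor$, so that $s_n=L$. Summation by parts gives

$$
\begin{aligned}
\frac{Z^{\boldsymbol\eta}}c&\ge\sum_{b=1}^n(s_b-s_{b-1})\,x^{1-b}=1+\Big(1-\frac1x\Big)\sum_{b=1}^{n-1}s_b\,x^{1-b}\\
&\overset{(a)}\ge1+(n-1)\Big(1-\frac1x\Big)-\frac1x=n\Big(1-\frac1x\Big)\ge\Lambda,
\end{aligned}
$$

where $(a)$ uses $s_1=1$, $s_b\ge x^{b-1}-1$ for $b\ge2$ and $(1-\frac1x)\sum_{b\ge2}x^{1-b}=\frac1x$. ■

For small capacities, we combine the growing bundles with a deterministic packing gap. The two losses multiply.

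**Lemma 6.4 (Small Capacities)** *If $L^{1/c}\ge2e$, then $\Gamma_{\boldsymbol\eta}(L,c)\le8e/(L^{1/c}\min\{n,c\})$.*

*Proof:* Let $n_0=\min\{n,c\}$. Use the chain and the quantities $d_b$ from the previous proof, with $s_b=2^{\min\{b,n_0\}-1}$ for $b\ge1$. In this case, $\sum_bd_b=c\,(n_0+1)/2$. Let $M=1+\lfloor cL^{1/c}/(2e)\rfloor$, which is at least $c+1$.

There is a resource $(Q,i)$ for each subset $Q\subseteq\{1,\ldots,M\}$ of size $c+1$ and each $i\in\{1,\ldots,s_n\}$. For $v\in\{1,\ldots,M\}$ and nonempty $U\subseteq\{1,\ldots,s_n\}$, the product $(v,U)$ uses all resources $(Q,i)$ with $v\in Q$ and $i\in U$. The number of these resources is at most

$$2^{n_0-1}\binom{M-1}c\le\Big(\frac{2e(M-1)}c\Big)^c\le L.$$

In block $b$, each of the $M$ products $(v,\xi_b)$ has $d_b/(c+1)$ expected requests. Resource $(Q,i)$ then faces the same expected demand as resource $i$ in the previous proof, so (10) holds. It follows that $Z^{\boldsymbol\eta}=Mc\,(n_0+1)/(2(c+1))\ge Mn_0/4$.

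The indices $v$ of any $c+1$ requests lie in a common set $Q$. All of these requests use the resource $(Q,i)$, where $\xi_1=\{i\}$, so they cannot all be accepted. Thus, $\mathsf{opt}\le c$ and $\mathsf{opt}/Z^{\boldsymbol\eta}\le4c/(Mn_0)\le8e/(L^{1/c}n_0)$. ■

**Compatibility with the Mixing Assumptions:**

Li et al. (2025) assume that any two rows of a transition matrix are within total variation distance $1-\alpha$, and that every state has probability at least $\epsilon$ in every stage. For any $\alpha\in(0,1)$, we can modify our instances to satisfy these assumptions with some $\epsilon>0$, without changing $\mathsf{opt}$ or $Z^{\boldsymbol\eta}$.

At the beginning of every stage, we send the chain independently with probability $\alpha$ to an absorbing state that has no requests. This gives the first assumption. We use a separate copy of each product in stage $k$, with revenue $(1-\alpha)^{-k}$, which exactly offsets the probability of surviving to that stage. For a history that has survived, the capacity constraint at $y=\lambda$ is unchanged. For any other history, it follows from the constraints for the previous stage, as in Lemma 6.1.

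To get the second assumption, we split the reachable states in each stage into independently drawn copies, until all stages have the same number of states. The value of $\epsilon$ does not depend on $T$. There is no conflict with the guarantee of Li et al. (2025), which deteriorates with $T$, $1/\epsilon$ and $1/\alpha$.

## 7. Completing the Worst-Case Analysis

We obtain the results in Section 3 by choosing the tuning parameter in Theorem 4.1 and comparing with the instances in Section 6.

**Proof of Theorem 3.1:**

With $L=1$ and $\rho=1$, Theorem 4.1 gives $\Gamma_{\boldsymbol\eta}(1,c)\ge1-\delta$. The choices $\delta_2$ and $\delta_1$ yield the two lower bounds. Lemma 6.2 gives the upper bound and the matching limit. ■

**Proof of Theorem 3.2:**

The upper bound is Lemma 6.3. Letting $c\to\infty$ in Theorem 4.1 with $\delta=\delta_2$, we get

$$\Gamma_{\boldsymbol\eta}(L,\infty)\ge\rho\,\big(1-L\,h_n(1/\rho)\big)\qquad\forall\,\rho\in(0,1].$$

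Choosing $\rho=1/n$ gives the bound $1/n$.

Next, let $x=\ln L+\ln\ln L$ and choose $1/\rho=n(1-e^{-x/n})$. This expression is increasing in $n$. It is at least one for $n=2$, because $e^x=L\ln L\ge4$, so the choice is valid. We have $h_n(1/\rho)=1/(L\ln L)$. The function $x\mapsto n(1-e^{-x/n})$ is concave and vanishes at zero, so $1/\rho\le\Lambda\,x/\ln L$. Therefore,

$$\Gamma_{\boldsymbol\eta}(L,\infty)\ge\rho\,\Big(1-\frac1{\ln L}\Big)\ge\frac{\ln L-1}{x\,\Lambda}.\qquad■$$

**Proof of Theorem 3.3:**

For the lower bound, let $x=1+\ln L$ and choose $1/\rho=c\,(e^{x/c}-1)\ge1$. We have $\delta_1=1/(eL)$ and $1/\rho\le e^{x/c}\min\{c,x\}\le eL^{1/c}\min\{c,x\}$. By Theorem 4.1,

$$\frac{\mathsf{APX}}{Z^{\boldsymbol\eta}}\ge\Big(1-\frac1e\Big)\rho\ge\frac1{5\,L^{1/c}\min\{c,\,1+\ln L\}}.\tag{11}$$

Alternatively, choose $1/\rho=en(2L)^{1/c}$. We have $\delta_3=1/(2L)$, so $\mathsf{APX}/Z^{\boldsymbol\eta}\ge\rho/2\ge1/(4e\,nL^{1/c})$. Because $4e<11$, the better of the two choices gives the lower bound. Note that (11) does not depend on the histories, so it holds for the polynomial-time policy with $\theta=1$.

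For the upper bound, write $\mu=\min\{n,c,1+\ln L\}$. If $L^{1/c}\ge2e$, then Lemma 6.4 gives the result, since $8e<22$. Otherwise, use $\Lambda\ge(1-1/e)\min\{n,\ln L\}$ to get $\mu\le1+\min\{n,\ln L\}\le3\max\{1,\Lambda\}$. By Lemma 6.3, we have $\Gamma_{\boldsymbol\eta}(L,c)\le3/\mu\le6e/(L^{1/c}\mu)$, and $6e<22$. ■

## 8. Conclusions

We characterized the worst-case quality of history-dependent fluid approximations through the number of blocks that their histories need to cover the selling horizon. For a single resource with a large capacity, this number determines the worst-case ratio exactly. For networks, together with the smallest capacity and the number of resources per product, it determines the ratio up to absolute constants.

Several questions remain. First, we do not have the exact ratio for a fixed $L\ge2$, and we do not know whether the $\ln\ln L$ term in Theorem 3.2 is necessary. Second, for a single resource, our upper and lower bounds do not coincide when both $n$ and $c$ are finite. Third, the states that matter in our instances can lie far in the past. It would be interesting to know whether conditioning on a few well-chosen past stages, instead of the most recent ones, gives a hierarchy that converges at a rate independent of the length of the horizon.
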